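\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\HSIC}{HSIC}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Nystr\"om $M$-HSIC Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) measures the joint dependence of $M\ge2$ random variables. Kalinke and Szab\'o (2023) accelerated its estimation with the Nystr\"om method and bounded the resulting error. Their proof imports a theorem on Nystr\"om mean embeddings, which rests on Bernstein inequalities for random operators and random vectors. We give a short proof that uses neither this theorem nor these inequalities. Gram-Schmidt orthogonalization bounds the projection error in mean square, and Markov's inequality on disjoint blocks of Nystr\"om points turns this into a high-probability bound. The only concentration result we quote is McDiarmid's inequality, for the ordinary sample mean. We recover the original statement with its constants, under fewer assumptions, and remove a logarithmic factor.
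\end{abstract}

\section{Introduction}

A kernel represents a probability distribution by its mean embedding, an element of a reproducing kernel Hilbert space (RKHS). The distance between the embeddings of a joint distribution and of the product of its marginals is the Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05,pfister18}). Its classical estimator takes time quadratic in the sample size $n$. \citet{kalinke23} lowered this cost, for any number $M\ge 2$ of components, by projecting each empirical embedding onto the span of the features of $n'\le n$ subsampled points. Their main result (Proposition~4.1 there, Theorem~\ref{thm:KS} below) bounds the error of this Nystr\"om $M$-HSIC estimator in terms of effective dimensions.

The difficult part of that result is to bound the error caused by the projection. For this, \citet{kalinke23} cite \citet[Theorem~4.1]{chatalic22}, whose proof relies on the operator concentration analysis of \citet{rudi15}. The approach has been extended to leverage score sampling \citep{chatalic23} and to unbounded features \citep{kalinke25}, and it is the simplest earlier route to the bound that we know. A different analysis, by \citet{hayakawa26}, uses Tukey depth to show that the convex hull of $b$ independent features is likely to come within $\mathcal O\big((\sum_{j>d}\sigma_j)^{1/2}+d/b\big)$ of the mean embedding, where $\sigma_j$ are the eigenvalues of the covariance operator. This yields positive weights, but its tail term lacks the factor $b^{-1/2}$ that is needed here.

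Our \textbf{contributions} are the following; Table~\ref{tab:comparison} compares the tools involved.
\begin{enumerate}
\item We bound the expected squared distance between the mean of a random vector and the span of its independent copies. The proof consists of a variance computation and Bessel's inequality.
\item We deduce the Nystr\"om $M$-HSIC error bound at full strength, without using any lemma of \citet{kalinke23} or \citet{chatalic22}. No empirical covariance operator appears in the proof.
\item The same proof gives a sharper bound, which has no $\log n'$ factor and whose condition on $n'$ does not depend on the distribution.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Tools in the two proofs. The existing one is that of \citet{kalinke23}, together with the proof of the theorem of \citet{chatalic22} that it cites.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
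Step & Existing proof & Proposed proof\\
\midrule
Projection error & Bernstein inequality for operators, & variance of a sum, Bessel's inequality,\\
 & Bernstein inequality for vectors & Markov's inequality, a union bound\\
Sample mean & Hoeffding-type inequality & McDiarmid's inequality\\
Tensor product & induction on $M$ & expanding the product\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. The reduction of HSIC to $M+1$ mean embeddings, including the tensor product inequality, is due to \citet{kalinke23}. Subtracting the sampled features, which the residual projection annihilates, is the idea of \citet[Lemma~4.1]{chatalic22}. We do this one point at a time, which can be seen as a sequential version of learned control variates \citep{oates17}. Gram-Schmidt residuals are controlled through a low-dimensional part and a remainder in the analysis of greedy algorithms \citep{devore13}, and sums of their regularized counterparts are central to Gaussian process optimization \citep{srinivas10}. Taking the best of several independent blocks is a standard way to boost confidence; \citet[Remark~7]{hayakawa26} applies it to kernel quadrature. What we add is the direct proof of Lemma~\ref{lem:span}, and the observation that this lemma suffices.

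Section~\ref{sec:notations} fixes notations. Section~\ref{sec:existing} recalls the estimator and its known guarantee, and Section~\ref{sec:proposed} states the steps of our analysis. Complete proofs are in Appendix~\ref{sec:appendix}.

\section{Notations}\label{sec:notations}

We write $[M]=\{1,\dots,M\}$ and use natural logarithms. In a real Hilbert space, $\langle\cdot,\cdot\rangle$ is the inner product, $\|\cdot\|$ the norm, $I$ the identity, and $\dist(h,V)$ the distance from $h$ to a subspace $V$. The operator norm is $\|\cdot\|_{\mathrm{op}}$ and the trace is $\tr$.

Let $M\ge2$ and let $X=(X_m)_{m=1}^M$ have distribution $\PP$ on $\X=\times_{m=1}^M\X_m$. Each $\X_m$ carries a measurable kernel $k_m$ with separable RKHS $\Hs_m$ and feature map $\phi_m(x)=k_m(\cdot,x)$, and $\sup_x\|\phi_m(x)\|\le a_m$ for some $a_m\in(0,\infty)$. These are the standing assumptions of \citet{kalinke23}. We give the index $0$ to the joint variable and the product kernel $k=\otimes_{m=1}^Mk_m$:
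\[
X_0=X,\qquad \Hs_0=\otimes_{m=1}^M\Hs_m,\qquad \phi_0(x)=\otimes_{m=1}^M\phi_m(x_m),\qquad a_0=\prod_{m\in[M]}a_m .
\]
Since $\|\otimes_{m=1}^M h_m\|=\prod_{m\in[M]}\|h_m\|$, we have $\|\phi_0(x)\|\le a_0$. For $0\le m\le M$ and $\lambda>0$, the mean embedding, the uncentered covariance operator and the effective dimension are
\[
\mu_m=\E\,\phi_m(X_m),\qquad C_m=\E\left[\phi_m(X_m)\otimes\phi_m(X_m)\right],\qquad \N_m(\lambda)=\tr\left(C_m(C_m+\lambda I)^{-1}\right).
\]
The operator $C_m$ is positive and trace-class, and $\|\mu_m\|\le a_m$. The quantity to be estimated is
\[
\HSIC_k(\PP)=\big\|\mu_0-\otimes_{m=1}^M\mu_m\big\| .
\]

\section{Existing Estimator and Guarantee}\label{sec:existing}

We describe the estimator in Section~\ref{sec:estimator} and state the result to be proved in Section~\ref{sec:bound}.

\subsection{Nystr\"om \texorpdfstring{$M$}{M}-HSIC}\label{sec:estimator}

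Let $\hat\PP_n=\{x^1,\dots,x^n\}$ be an i.i.d.\ sample from $\PP$, with components $x^i_m$ and $x_0^i=x^i$. Draw $n'\le n$ indices from $[n]$ uniformly with replacement, independently of the sample, and let $S$ be the set of indices drawn. For $0\le m\le M$, let $\Pi_m$ be the orthogonal projection onto $\Span(\phi_m(x_m^i):i\in S)$, and put
\[
\hat\mu_m=\frac1n\sum_{i\in[n]}\phi_m(x_m^i),\qquad \tilde\mu_m=\Pi_m\hat\mu_m,\qquad
\HSIC_{k,\mathrm N}(\hat\PP_n)=\big\|\tilde\mu_0-\otimes_{m=1}^M\tilde\mu_m\big\| .
\]
This is the estimator of \citet{kalinke23}. They define $\tilde\mu_m$ as the least-squares approximation of $\hat\mu_m$ by the subsampled features, which is the projection above.

\subsection{Error Bound}\label{sec:bound}

\begin{theorem}[{\citealp[Proposition~4.1]{kalinke23}}]\label{thm:KS}
Let the spaces $\X_m$ be locally compact and second-countable, let $\delta\in\big(0,\frac1{M+1}\big)$, and suppose that
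\begin{equation}\label{eq:KS-condition}
n\ge n'\ge\max\Big(67,\ \max_{0\le m\le M}12a_m^2\|C_m\|_{\mathrm{op}}^{-1}\Big)\log\frac{n'}{\delta}.
\end{equation}
For $0\le m\le M$, set
\[
B_m=\frac{c_{m,1}}{\sqrt n}+\frac{c_{m,2}}{n'}+\frac{c_{m,3}\sqrt{\log(n'/\delta)}}{n'}\sqrt{\N_m\left(\frac{12a_m^2\log(n'/\delta)}{n'}\right)},
\]
where $c_{m,1}=2a_m\sqrt{2\log(6/\delta)}$, $c_{m,2}=4\sqrt3\,a_m\log(12/\delta)$ and $c_{m,3}=12a_m\sqrt{3\log(12/\delta)}$. Then, with probability at least $1-(M+1)\delta$,
\[
\left|\HSIC_k(\PP)-\HSIC_{k,\mathrm N}(\hat\PP_n)\right|\le B_0+\prod_{m\in[M]}(a_m+B_m)-\prod_{m\in[M]}a_m .
\]
\end{theorem}

The existing proof takes the bound $\|\mu_m-\tilde\mu_m\|\le B_m$ from \citet{chatalic22}. They estimate the projection error by the product
\[
\big\|(I-\Pi_m)(C_m+\lambda I)^{1/2}\big\|_{\mathrm{op}}\ \big\|(C_m+\lambda I)^{-1/2}(\hat\mu_m-\bar\mu_m)\big\|,
\]
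where $\bar\mu_m$ is the average of the subsampled features. The first factor asks the subsample to be good in all directions of $\Hs_m$ at once, which is why operator concentration is needed. We follow only the single vector $\mu_m$.

\section{Proposed Analysis}\label{sec:proposed}

The two lemmas below concern one embedding at a time. In them we fix $m\in\{0,\dots,M\}$, drop it from the notation, and write $Z_i=\phi_m(x_m^i)$. Thus the $Z_i$ are i.i.d.\ with $\|Z_i\|\le a$, $\E Z_i=\mu$ and $\E[Z_i\otimes Z_i]=C$. The first lemma is the core of the proof.

\begin{lemma}[Distance from the mean to a random span]\label{lem:span}
For $b\in[n]$ and $\lambda\ge a^2/b$,
\[
\E\,\dist^2\big(\mu,\Span(Z_1,\dots,Z_b)\big)\le\frac{2\lambda\N(\lambda)}{b}.
\]
\end{lemma}

Adding points to a span can only bring it closer to $\mu$. So if the Nystr\"om points are split into independent blocks, one good block is enough. This gives the next lemma.

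\begin{lemma}[Error of one Nystr\"om embedding]\label{lem:embedding}
Let $\delta\in(0,1)$, $L=\lceil\log(3/\delta)\rceil$, $3L\le n'\le n$ and $\lambda\ge 6a^2L/n'$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\|\mu-\tilde\mu\|\le\varepsilon:=\frac{a\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt n}+6\sqrt{\frac{L\lambda\N(\lambda)}{n'}} .
\end{equation}
\end{lemma}

Applying it to all $M+1$ embeddings yields the guarantee for HSIC.

\begin{proposition}[Sharpened error bound]\label{prop:main}
Let $\delta\in\big(0,\frac1{M+1}\big)$, $L=\lceil\log(3/\delta)\rceil$ and $3L\le n'\le n$. For $0\le m\le M$, fix $\lambda_m\ge6a_m^2L/n'$, and let $\varepsilon_m$ be given by \eqref{eq:eps} with $(a,\lambda,\N)=(a_m,\lambda_m,\N_m)$. Then, with probability at least $1-(M+1)\delta$,
\begin{equation}\label{eq:main}
\left|\HSIC_k(\PP)-\HSIC_{k,\mathrm N}(\hat\PP_n)\right|\le\varepsilon_0+\prod_{m\in[M]}(a_m+\varepsilon_m)-\prod_{m\in[M]}a_m .
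\end{equation}
\end{proposition}

\begin{remark}~
\begin{itemize}
\item \textbf{Relation to Theorem~\ref{thm:KS}.} The theorem follows by taking $\lambda_m=12a_m^2\log(n'/\delta)/n'$; the constants are checked in Section~\ref{sec:proof-KS}. Its topological assumptions, its condition on $\|C_m\|_{\mathrm{op}}$ and its terms $c_{m,2}/n'$ are not needed.
\item \textbf{Number of Nystr\"om points.} With $\lambda_m=6a_m^2L/n'$, the second term of $\varepsilon_m$ is
\[
\frac{6\sqrt6\,a_mL}{n'}\sqrt{\N_m\left(6a_m^2L/n'\right)} .
\]
Fix $\delta$ and $M$. If $\N_m(\lambda)\le c\lambda^{-\gamma}$ for all $m$, with $c>0$ and $\gamma\in(0,1]$, then $n'=\lceil n^{1/(2-\gamma)}\rceil$ gives the rate $n^{-1/2}$. If $\N_m(\lambda)\le\log(1+c/\lambda)/\beta$ for all $m$, with $c,\beta>0$, then $n'=\lceil\sqrt{n\log n}\rceil$ does. The corresponding choices of \citet[Remark~2]{kalinke23} are of order $n^{1/(2-\gamma)}\log n$ and $\sqrt n\log n$.
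\end{itemize}
\end{remark}

\appendix
\section{Appendix}\label{sec:appendix}

Section~\ref{sec:external} states the concentration inequality that we quote, and Section~\ref{sec:proofs} gives the proofs.

\subsection{External Theorem}\label{sec:external}

\begin{theorem}[Bounded differences; \citealp{mcdiarmid89}]\label{thm:mcd}
Let $F$ be a real measurable function of $n$ independent random variables, and suppose that changing any one of them changes $F$ by at most $c$. Then $\Pr(F>\E F+t)\le\exp\big(-2t^2/(nc^2)\big)$ for all $t>0$.
\end{theorem}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Lemma~\ref{lem:span}}

Let $Q_t$ be the orthogonal projection onto $\{Z_1,\dots,Z_t\}^\perp$, with $Q_0=I$. The distance to be bounded is $\|Q_b\mu\|$.

\medskip\noindent\textbf{Reduction to Gram-Schmidt residuals.} For $t\in[b]$ we have $Q_bQ_{t-1}=Q_b$ and $Q_bZ_t=0$, so
\[
b\,Q_b\mu=Q_b\sum_{t\in[b]}Q_{t-1}(\mu-Z_t).
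\]
Given $Z_1,\dots,Z_{t-1}$, the $t$-th summand has mean zero and the earlier summands are fixed. Hence
\begin{equation}\label{eq:residuals}
b^2\,\E\|Q_b\mu\|^2\stackrel{(a)}{\le}\sum_{t\in[b]}\E\|Q_{t-1}(\mu-Z_t)\|^2\stackrel{(b)}{\le}\sum_{t\in[b]}\E\|Q_{t-1}Z_t\|^2,
\end{equation}
where (a) holds because $Q_b$ is a contraction and the cross terms have expectation zero, and (b) bounds a conditional variance by the conditional second moment.

\medskip\noindent\textbf{Sum of the residuals.} Let $u_t=Q_{t-1}Z_t/\|Q_{t-1}Z_t\|$, with $u_t=0$ if $Q_{t-1}Z_t=0$. The nonzero $u_t$ are orthonormal. Put $A=C(C+\lambda I)^{-1}$, so that $A$ is self-adjoint, $\tr A=\N(\lambda)$ and $(I-A)C=\lambda A$. Then
\[
\|Q_{t-1}Z_t\|=\langle u_t,Z_t\rangle=\langle Au_t,Z_t\rangle+\langle u_t,(I-A)Z_t\rangle\le a\|Au_t\|+\|(I-A)Z_t\| .
\]
Bessel's inequality gives $\sum_t\|Au_t\|^2\le\tr(A^2)$ for every realization of the sample. Moreover, $\E\|(I-A)Z_t\|^2=\tr\big((I-A)^2C\big)=\lambda\tr(A-A^2)$. Using $(x+y)^2\le2x^2+2y^2$ and then $a^2\le b\lambda$, we get
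\[
\sum_{t\in[b]}\E\|Q_{t-1}Z_t\|^2\le2a^2\tr(A^2)+2b\lambda\tr(A-A^2)\le2b\lambda\,\N(\lambda).
\]
Insert this in \eqref{eq:residuals} and divide by $b^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:embedding}}

Let $b=\lfloor n'/(3L)\rfloor\ge1$ and $s=bL$. Then $L\le s\le n'/3\le n/3$ and $b\ge n'/(6L)$; in particular $\lambda\ge a^2/b$. Since $\tilde\mu=\Pi\hat\mu$ and $\Pi$ is a contraction,
\[
\|\mu-\tilde\mu\|\le\underbrace{\|\mu-\hat\mu\|}_{t_1}+\underbrace{\|\mu-\Pi\mu\|}_{t_2}.
\]

\noindent\textbf{First term ($t_1$).} By independence, $\E t_1\le(\E t_1^2)^{1/2}\le a/\sqrt n$. Changing one $Z_i$ changes $t_1$ by at most $2a/n$. By Theorem~\ref{thm:mcd}, $t_1$ exceeds the first term of $\varepsilon$ with probability at most $\delta/3$.

\medskip\noindent\textbf{Second term ($t_2$).} If $|S|<s$, then all $n'\ge3s$ draws fall in some $s$-element subset of $[n]$. Thus
\[
\Pr(|S|<s)\le\binom ns\Big(\frac sn\Big)^{3s}\le\Big(\frac{en}{s}\Big)^s\Big(\frac sn\Big)^{3s}\le\Big(\frac e9\Big)^s\le e^{-L}\le\frac\delta3 .
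\]
Now condition on any value of $S$ with $|S|\ge s$, and fix $L$ disjoint subsets of $S$ of size $b$. As $S$ is independent of the sample, they index $L$ independent blocks of $b$ i.i.d.\ vectors. By Lemma~\ref{lem:span} and Markov's inequality, the squared distance from $\mu$ to the span of a given block exceeds $6\lambda\N(\lambda)/b$ with probability at most $1/3$. This happens for all blocks with probability at most $3^{-L}\le\delta/3$. Otherwise, since every block lies in the range of $\Pi$,
\[
t_2^2\le\frac{6\lambda\N(\lambda)}{b}\le\frac{36L\lambda\N(\lambda)}{n'} .
\]
The three failure probabilities sum to at most $\delta$. \qed

\subsubsection{Proof of Proposition~\ref{prop:main}}

By Lemma~\ref{lem:embedding} and a union bound, with probability at least $1-(M+1)\delta$ we have $\|\mu_m-\tilde\mu_m\|\le\varepsilon_m$ for all $0\le m\le M$. On this event,
\begin{align*}
\left|\HSIC_k(\PP)-\HSIC_{k,\mathrm N}(\hat\PP_n)\right|
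&\stackrel{(a)}{\le}\varepsilon_0+\big\|\otimes_{m=1}^M\tilde\mu_m-\otimes_{m=1}^M\mu_m\big\|\\
&\stackrel{(b)}{\le}\varepsilon_0+\sum_{\emptyset\ne T\subseteq[M]}\ \prod_{m\in T}\varepsilon_m\prod_{m\in[M]\setminus T}a_m ,
\end{align*}
which is the right-hand side of \eqref{eq:main}. Here (a) is the triangle inequality. For (b), write $\tilde\mu_m=\mu_m+(\tilde\mu_m-\mu_m)$, expand the tensor product, and bound each term using $\|\mu_m\|\le a_m$. \qed

\subsubsection{Proof of Theorem~\ref{thm:KS}}\label{sec:proof-KS}

As $\delta<1/3$, condition \eqref{eq:KS-condition} gives $n'\ge67$. Since $3e<12$, it follows that
\[
L=\lceil\log(3/\delta)\rceil\le\log(12/\delta)\le\log(n'/\delta)\le n'/67 .
\]
So Proposition~\ref{prop:main} applies with $\lambda_m=12a_m^2\log(n'/\delta)/n'$, and for this choice
\[
\varepsilon_m=\frac{a_m\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt n}+\frac{12a_m\sqrt{3L}\,\sqrt{\log(n'/\delta)}}{n'}\sqrt{\N_m(\lambda_m)} .
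\]
The first numerator is at most $c_{m,1}$, and $12a_m\sqrt{3L}\le c_{m,3}$. Hence $\varepsilon_m\le B_m$. The right-hand side of \eqref{eq:main} is increasing in each $\varepsilon_m$, which proves the theorem. \qed

\end{document}
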